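# Minimax-Optimal Quantum Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a quantum Lipschitz bandit, the arms form a metric space and each arm is accessed through a quantum reward oracle. Yi, Kang and Li obtained regret $O(T^{d_z/(d_z+1)}(\log T)^{1/(d_z+1)})$ for bounded rewards and zooming dimension $d_z$, with further logarithmic factors under bounded variance, and left optimality open. We give an algorithm, Q-Quota, with regret $O(T^{d_z/(d_z+1)})$ for every $d_z>0$. It needs only bounded variance and does not know $d_z$. We prove a matching lower bound, including the dependence on the failure probability. For $d_z=0$, the optimal expected regret is $\Theta(\log^2T)$. These rates follow from general bounds that determine the minimax regret up to absolute constants, at every horizon and on every compact metric space of diameter at most one.

## 1 Introduction

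Lipschitz bandits model sequential decisions over a large set of arms in which nearby arms have similar mean rewards. Their difficulty is measured by the zooming dimension $d_z$, and the optimal classical regret is $\tilde\Theta(T^{(d_z+1)/(d_z+2)})$ (Kleinberg, Slivkins and Upfal 2019).

Quantum reward oracles make mean estimation quadratically cheaper. Yi, Kang and Li (2026) used this in two algorithms, Q-LAE and Q-Zooming, to lower the exponent to $d_z/(d_z+1)$. To our knowledge, their bounds are the best available, and no lower bound in terms of $d_z$ has been proved.

The $K$-armed problem has since been solved, with minimax regret $\Theta(K\log(1+T/K))$ (Liu, Li and Lui 2026a). Since this logarithm is necessary, running an optimal finite-armed algorithm on a grid does not remove the logarithm from the Lipschitz bound. We show that it can nevertheless be removed. Our contributions are:

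- **An improved upper bound.** For $d_z>0$, Q-Quota achieves expected regret $O(T^{d_z/(d_z+1)})$. At confidence $1-\delta$, the only additional factor is $(\log(e/\delta))^{1/(d_z+1)}$.
- **Matching lower bounds.** Both guarantees are optimal, even against learners with quantum memory. At $d_z=0$, the optimal expected regret is $\Theta(\log^2T)$.
- **A characterization for general spaces.** One explicit quantity gives the minimax regret up to absolute constants, with no doubling assumption.

**Table 1.** Regret for $d_z>0$ and a fixed small failure probability, with $s=1/(d_z+1)$.

| Result | Noise | Regret |
|---|---|---|
| Q-LAE (Yi et al.) | bounded value | $O(T^{1-s}(\log T)^{2s})$ |
| Q-Zooming (Yi et al.) | bounded value | $O(T^{1-s}(\log T)^{s})$ |
| Q-Zooming (Yi et al.) | bounded variance | $O(T^{1-s}(\log T)^{5s/2}(\log\log T)^{s})$ |
| **Q-Quota (Corollary 4.3)** | either | $O(T^{1-s})$ |
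| **Lower bound (Corollary 5.3)** | either | $\Omega(T^{1-s})$ |

## 2 Related Work

**Quantum bandits.** The oracle model is due to Wan et al. (2023). Recent lower bounds cover finite-armed and linear bandits (Liu, Li and Lui 2026a,b; Hu et al. 2026) and their heavy-tailed versions (Wu, Tan and Wang 2027).

The closest techniques are those of Liu et al. (2026a) and Hu et al. Both test one arm against an *interval* of alternatives after truncating its query count, building on the polynomial method (Beals et al. 2001; Mande and de Wolf 2023). We use this idea and the same rotation oracles. A Lipschitz perturbation moves different arms by different amounts, so entire functions take the place of their trigonometric polynomials. We also follow Liu et al. in controlling the size of an estimation failure, and Hu et al. in using the estimator of Kothari and O'Donnell (2023).

**Classical bandits.** Our algorithm is an optimistic tree search (Bubeck et al. 2011; Munos 2011). Relaxing confidence levels and paying for the expected underestimation of the optimum is the approach of MOSS (Audibert and Bubeck 2009). Lattimore (2018) studies data-dependent confidence levels. Our lower bound uses the bump perturbations of Kleinberg et al. (2019) within the scheme of Lai and Robbins (1985). Classical lower bounds that combine many scales appear in Shekhar and Javidi (2022) and Potfer and Perchet (2026).

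## 3 Problem Setting and Preliminaries

### 3.1 Lipschitz Bandits

Let $(X,\mathcal D)$ be a known compact metric space of diameter at most $1$. The unknown mean reward $\mu:X\to\mathbb R$ is $1$-Lipschitz. Write $\mu^*=\max\mu$ and $\Delta_x=\mu^*-\mu(x)\in[0,1]$. Playing $x_1,\dots,x_T$ incurs regret $R(T)=\sum_t\Delta_{x_t}$.

Every reward has variance at most $\sigma^2$, where $\sigma\ge1$ is known. Rewards in $[0,1]$ are covered by $\sigma=1$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

**Zooming dimension.** An $\epsilon$-packing is a set with pairwise distances at least $\epsilon$. A maximal $\epsilon$-packing is also an $\epsilon$-covering. Let $N(r)$ be the largest size of an $(r/8)$-packing of
$$X_r=\{x:r\le\Delta_x<2r\}.$$
For $i\ge0$, put $r_i=2^{-i}$ and $N_i=N(r_i)$. An instance has *zooming dimension at most $d$ with constant $C_z\ge1$* if
$$N(r)\le C_zr^{-d}\qquad\text{for all }r\in(0,1].\tag{1}$$

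Yi et al. assume that $X$ is doubling, and use the number $N_z(r)$ of radius-$r/3$ balls needed to cover the same set $X_r$. With doubling constant $\lambda$, we have $N_z(r)\le N(r)\le\lambda^3N_z(r)$. The two conventions therefore give the same $d_z$.

### 3.2 Quantum Computation

**Reward oracles.** Arm $x$ has a unitary
$$\mathcal O_x:|0\rangle\mapsto\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle$$
encoding its reward distribution. In each round, the learner chooses an arm classically and makes at most one query to its oracle or the inverse. As in Hu et al., a controlled call counts as one query.

The learner may keep quantum memory throughout. Formally, before each round it applies a quantum instrument with countably many outcomes, chosen as a function of a random seed and the earlier outcomes. The outcome specifies the arm and the query.

**Lemma 3.1** (Kothari and O'Donnell 2023, Theorem 1.1, with median amplification). *There is an absolute constant $C_0$ such that, for $0<\epsilon\le\sigma$ and $0<\eta\le1/2$, a procedure $\mathrm{QMC}(\mathcal O_x,\epsilon,\eta)$ makes at most $C_0(\sigma/\epsilon)\log(1/\eta)$ queries and returns $Z$ with $\Pr(|Z-\mu(x)|>\epsilon)\le\eta$.*

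For rewards in $[0,1]$, the estimator of Montanaro (2015), used by Yi et al., already gives this guarantee. Each call uses fresh registers, so its guarantee holds conditionally on the past.

## 4 Quantum Quota Algorithm

The analyses of Q-LAE and Q-Zooming require all estimates to be accurate simultaneously, which costs a logarithm. Q-Quota tolerates a constant failure probability per estimate at the most expensive scales. It therefore needs an estimator whose failures are small on average.

**Lemma 4.1.** *There is an absolute constant $C_1$ such that, for $j\ge1$ and $0<\eta\le1/2$, a procedure $\mathrm{Est}(x,j,\eta)$ plays $x$ for between $\sigma/r_j$ and $C_1(\sigma/r_j)\log(1/\eta)$ rounds and returns $\hat\mu$ with*
$$\Pr(|\hat\mu-\mu(x)|>r_j)\le\eta,\qquad \mathbb E\,\xi\le\eta r_j.$$
*Here $\xi=\min\{1,(|\hat\mu-\mu(x)|-r_j)_+\}$ is the excess error.*

**The tree.** Fix nested sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$, where $\mathcal P_j$ is a maximal $r_j$-packing of $X$. A *node of depth $j$* is a pair $v=(x,j)$ with $x\in\mathcal P_j$. We write $\mu(v)=\mu(x)$ and $\Delta_v=\Delta_x$. The parent of $(y,j+1)$ is $(x,j)$ for a fixed nearest point $x\in\mathcal P_j$ to $y$.

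Thus the children of $(x,j)$ lie within $r_j$ of $x$, and all its descendants lie within $2r_j$. One of its children is $(x,j+1)$.

**Quotas.** The horizon allows at most $r_jT/\sigma$ estimates at depth $j$. The $m$-th node opened at that depth receives a quota $q$ proportional to a $1/m$ share of this budget. It is estimated with failure probability $q^{-2}$, and may open $q$ children before it must be estimated again. Confidence requirements therefore fall as a depth becomes crowded, without any knowledge of $d_z$.

> **Algorithm 1: Q-Quota**
>
> **Input:** $T$, $\sigma$, and $\delta\in(0,1]$.
>
> **Initialization:** active set $\mathcal A\leftarrow\emptyset$, and counters $m_j\leftarrow0$ for all $j$.
>
> **Procedure** Open$(v)$, for $v=(x,j)$: increase $m_j$ by one, set
> $$q_v\leftarrow\left\lceil\frac{16}{\delta}\max\left\{1,\frac{r_jT}{\sigma m_j}\right\}\right\rceil,\qquad \hat\mu_v\leftarrow\mathrm{Est}(x,j,q_v^{-2}),$$
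> and add $v$ to $\mathcal A$.
>
> Open every node of depth $1$. Then repeat:
>
> 1. Select $v=(x,j)\in\mathcal A$ with the largest index $\hat\mu_v+3r_j$.
> 2. Open $q_v$ unopened children of $v$, or all of them if fewer remain.
> 3. If $v$ has no unopened child, remove it from $\mathcal A$. Otherwise set $q_v\leftarrow q_v^2$ and then $\hat\mu_v\leftarrow\mathrm{Est}(x,j,q_v^{-2})$.
>
> Stop as soon as $T$ rounds have been played, even during a call to Est.

### 4.1 Regret Analysis

Define
$$\Phi_{T,\delta}(\mu)=\inf_{\rho>0}\Big\{\rho T+\sigma\sum_{i\ge0:\ r_i\ge\rho}N_i\log\frac{e\,r_i}{\delta\rho}\Big\},\qquad \Phi_T=\Phi_{T,1}.$$
A union bound would give every scale the weight $\log(T/\delta)$. In $\Phi_T$, the finest scales have constant weight.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every instance, every $T\ge1$ and every $\delta\in(0,1]$, Q-Quota satisfies*
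$$\mathbb E R(T)\le C\,\Phi_{T,\delta}(\mu),\qquad \Pr\big(R(T)>C\,\Phi_{T,\delta}(\mu)\big)\le\delta.$$

**Corollary 4.3.** *Suppose that (1) holds. The following bounds hold both in expectation and with probability at least $1-\delta$. If $d>0$, then*
$$R(T)=O_d\Big(\big(\sigma C_z\log(e/\delta)\big)^{\frac1{d+1}}\,T^{\frac d{d+1}}\Big).$$
*If $d=0$ and $T\ge2\sigma$, then*
$$R(T)=O\Big(\sigma C_z\log\frac T\sigma\,\log\frac{T}{\sigma\delta}\Big).$$

Taking $\delta=1$ gives expected regret $O(T^{d_z/(d_z+1)})$ for $d_z>0$. The proofs are in Appendix A.

## 5 Lower Bounds

For each $1$-Lipschitz function $\mu$, Appendix B constructs a family $\mathcal F(\mu)$ of instances on $X$, consisting of a base instance and local perturbations of it. Their means are $1$-Lipschitz and their rewards take the values $(1\pm\sigma)/2$. For $\sigma=1$, the rewards are Bernoulli. In the next theorem, $N_i$ refers to $\mu$.

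**Theorem 5.1.** *Fix any learner, any $T\ge1$ and any $b>0$.*

*(a) Suppose the expected regret is at most $b$ throughout $\mathcal F(\mu)$, and put $\rho=4800b/T$. Then the expected regret on the base instance is at least*
$$\frac{\sigma}{1000}\sum_{i:\ r_i\ge\rho}N_i\log\frac{e\,r_i}{\rho}.$$
*In particular, $b\ge\Phi_T(\mu)/5800$.*

*(b) Suppose $\Pr(R(T)>b)\le\delta\le1/32$ throughout $\mathcal F(\mu)$. Then for every $i\ge0$,*
$$b\ge\frac1{2000}\min\Big\{r_iT,\ \sigma N_i\log\frac1{16\delta}\Big\}.$$

Combining part (a) with Theorem 4.2 at $\delta=1$ gives the following characterization.

**Corollary 5.2.** *For every compact metric space of diameter at most $1$, every $T\ge1$ and every $\sigma\ge1$,*
$$\frac1{5800}\sup_\mu\Phi_T(\mu)\ \le\ \inf_{\text{learner}}\ \sup_{\text{instance}}\mathbb ER(T)\ \le\ C\sup_\mu\Phi_T(\mu),$$
*where $\mu$ ranges over the $1$-Lipschitz functions.*

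The bounds also match within each zooming class.

**Corollary 5.3.** *Let $X=[0,1]^p$ with the $\ell_\infty$ metric, and let $0\le d\le p$ be real. There are constants $c,C_*>0$, depending only on $p$ and $d$, such that every learner obeys the following bounds on the class of instances satisfying (1) with $C_z=C_*$.*

*(a) If $T\ge C_*\sigma$, its worst-case expected regret is at least*
$$c\,\sigma^{\frac1{d+1}}T^{\frac d{d+1}}\quad\text{if }d>0,\qquad\qquad c\,\sigma\log^2(T/\sigma)\quad\text{if }d=0.$$

*(b) If $d>0$, $\delta\le1/32$ and $T\ge C_*\sigma\log(1/\delta)$, then on some instance*
$$\Pr\Big(R(T)>c\,\big(\sigma\log(1/\delta)\big)^{\frac1{d+1}}T^{\frac d{d+1}}\Big)>\delta.$$

**Remark 5.4.** At $d_z=0$, the stated Q-Zooming bound reads $O(\log T)$, and its proof allows $\delta=1/T$. This would imply expected regret $O(\log T)$ over the class, which Corollary 5.3(a) rules out. That proof uses $\sum_{r_i>\alpha}r_i^{-d_z}=O(\alpha^{-d_z})$, which requires $d_z>0$. The case $d_z>0$ is unaffected.

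## 6 Discussion

For positive zooming dimension, the exponent found by Yi et al. is optimal, and the logarithmic factor in $T$ can be removed. What remains is the cost of confidence, $(\log(1/\delta))^{1/(d_z+1)}$. In particular, their bounded-reward rate is tight when $\delta$ is polynomially small in $T$. Q-Quota improves on it in expectation and whenever $\log(1/\delta)=o(\log T)$.

**Limitations.** Q-Quota needs $T$ and $\sigma$, and we do not determine the sharp dependence on small noise levels $\sigma<1$. At $d_z=0$, we prove optimality only in expectation. The lower bounds concern classically chosen arms, as in Yi et al., and do not cover queries in superposition over arms. We do not study the cost of constructing the packings, and we report no experiments.

## Appendix A: Analysis of Q-Quota

### A.1 Analysis of Lemma 4.1

We combine estimates of several accuracies, in the spirit of Lepski's method. Write $r=r_j$. For $k=0,\dots,j$, let
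$$a_k=2^kr/4,\qquad Z_k=\mathrm{QMC}(\mathcal O_x,a_k,\eta4^{-k-1}).$$
Set $V_j=Z_j$. For $k=j-1,\dots,0$, let $V_k$ be the projection of $Z_k$ onto $[V_{k+1}-a_{k+1},V_{k+1}+a_{k+1}]$. Return $V_0$.

Suppose calls $k,\dots,j$ all succeed. Projection onto an interval containing $\mu(x)$ cannot increase the distance to $\mu(x)$, so downward induction gives $|V_k-\mu(x)|\le a_k$. Hence
$$|V_0-\mu(x)|\le a_k+\sum_{l=1}^ka_l\le3a_k\le2^kr.$$
The case $k=0$ and a union bound give the probability claim.

If $k$ is the largest index of a failed call, then $\xi\le2^{k+1}r$. For $k<j$ this follows from the display, and for $k=j$ from $\xi\le1$. Therefore
$$\mathbb E\xi\le\sum_{k\ge0}2^{k+1}r\,\eta4^{-k-1}=\eta r.$$

The number of queries is at most
$$4C_0\frac\sigma r\log\frac1\eta\sum_{k\ge0}2^{-k}(2k+3)=40C_0\frac\sigma r\log\frac1\eta.$$
Pad the procedure to $\lceil\sigma/r\rceil$ rounds if necessary, and take $C_1=40C_0+3$. ∎

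### A.2 Analysis of Theorem 4.2

Fix an instance and $\rho>0$. Put
$$I=\{i\ge0:r_i\ge\rho\},\qquad L_i=\log\frac{e\,r_i}{\delta\rho},\qquad S=\sum_{i\in I}N_i,\qquad Q=\rho T+\sigma\sum_{i\in I}N_iL_i.$$
Every arm with gap at least $2\rho$ lies in $X_{r_i}$ for some $i\in I$. If $S=0$, then $R(T)\le2\rho T=2Q$, so assume $S\ge1$.

A node counts as opened once its call to Open begins. Its *rank* $m_v$ is the counter value used in that call, and $q_v^0$ is its initial quota. Nodes of equal depth have distinct ranks. Each round is attributed to the node being estimated. A call interrupted by the horizon produces no estimate.

We first bound the time spent on any set of nodes.

**Lemma A.1.** *For every set $W$ of opened nodes of depth $j$ and every $a\ge1$, the number of rounds spent on $W$ is at most*
$$8C_1\Big(\frac\sigma{r_j}|W|\log\frac{17a}\delta+\frac{2T}a\Big).$$

*Proof.* Put $n=r_jT/\sigma$. Let $c_v$ be the number of children of $v$ whose first estimate is completed. Each such estimate takes at least $\sigma/r_j$ rounds, so $\sum_{v\in W}c_v\le n$.

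Suppose $v$ begins $s$ further estimates after its first. Its total cost is at most
$$C_1\frac\sigma{r_j}\sum_{l=0}^s2^{l+1}\log q_v^0\le C_1\frac\sigma{r_j}2^{s+2}\log q_v^0.$$
If $s\ge1$, the preceding quota was used in full, so $c_v\ge(q_v^0)^{2^{s-1}}$. In all cases, the cost is therefore at most $8C_1(\sigma/r_j)\log\max\{q_v^0,c_v\}$.

Since $q_v^0\le(17/\delta)\max\{1,n/m_v\}$, we have
$$\log\max\{q_v^0,c_v\}\le\log\frac{17a}\delta+\log_+\frac{n}{am_v}+\frac{c_v}a.$$
Sum over $W$. The last terms contribute at most $n/a$. So do the middle terms, because the ranks are distinct and
$$\sum_{m\ge1}\log_+(y/m)\le\int_0^y\log(y/t)\,dt=y.\qquad∎$$

**Underestimation.** Call a node *good* if it or one of its descendants has gap less than $2\rho$. Some node of depth $1$ is good, because $\bigcup_j\mathcal P_j$ is dense. Every good node has a good child, since $(x,j+1)$ is a child of $(x,j)$. A good node of depth $j$ has gap less than $2\rho+2r_j$.

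Let $u_j$ be the **first good node opened at depth $j$**, if there is one. These nodes need not form a path. We follow them because only nodes of gap at least $2\rho$ precede them at their depth, which keeps their ranks small even when many arms are optimal.

Let $G$ be the sum of the excess errors $\xi$ of all estimates of $u_1,u_2,\dots$. Note that $0\le G\le T$.

**Lemma A.2.** *If $G<1$, every selected node has index at least $\mu^*-2\rho-G$ when it is selected.*

*Proof.* At the time of a selection, take the largest $j$ for which $u_j$ has been opened. Its good child is unopened, so $u_j$ is active. The excess error of its current estimate is at most $G<1$, so the truncation in the definition of $\xi$ has no effect. Its index is therefore at least
$$\mu(u_j)-r_j-G+3r_j\ge\mu^*-2\rho-G.$$
The selected node has an index at least as large. ∎

**Overestimation.** Say that a node $v$ of depth $j$ *falsely opens* a child if it opens that child while $|\hat\mu_v-\mu(v)|>r_j$. For $i\in I$ and $j\ge1$, define $W_{i,j}=A_{i,j}\cup F_{i,j}$ recursively:

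- For $j\le i+3$, the set $A_{i,j}$ consists of the opened nodes of depth $j$ whose arms lie in $X_{r_i}$. For larger $j$, it is empty.
- For $j\ge i+3$, the set $F_{i,j}$ consists of the nodes falsely opened by members of $W_{i,j-1}$. For smaller $j$, it is empty.

The arms in $A_{i,j}$ form an $(r_i/8)$-packing, so $|A_{i,j}|\le N_i$. Each member of $F_{i,j}$ descends from a member of $A_{i,i+2}\cup A_{i,i+3}$. Thus every member of $W_{i,j}$ has gap at most $3r_i$.

**Lemma A.3.** *For $i\in I$ and $k\ge3$, we have $\mathbb E|F_{i,i+k}|\le2\delta\,8^{3-k}N_i$.*

*Proof.* Condition on the history just before the first estimate of a node $v$. This history determines $q=q_v^0$ and whether $v\in W_{i,j}$. An estimate made with quota $q^{2^l}$ is inaccurate with conditional probability at most $q^{-2^{l+1}}$, and is used to open at most $q^{2^l}$ children. The expected number of children falsely opened by $v$ is therefore at most
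$$\sum_{l\ge0}q^{-2^l}\le2/q\le\delta/8.$$
Hence $\mathbb E|F_{i,j+1}|\le(\delta/8)\,\mathbb E|W_{i,j}|$.

It follows that $\mathbb E|F_{i,i+3}|\le\delta N_i/8$ and $\mathbb E|W_{i,i+3}|\le2N_i$. For $j>i+3$ we have $W_{i,j}=F_{i,j}$, and iteration completes the proof. ∎

**Lemma A.4.** *Every opened node $w$ of depth $j$ with $\Delta_w>6(\rho+G)$ belongs to $W_{i,j}$ for some $i\in I$.*

*Proof.* The hypothesis forces $G<1$. Let $v_1,\dots,v_j=w$ be the path to $w$. Let $k$ be the largest index with $\Delta_{v_k}<16r_k$; the index $1$ qualifies. If $k=j$, then $w\in A_{i,j}$ for some $i\in I$.

Suppose $k<j$. Then $\Delta_{v_k}\ge\Delta_{v_{k+1}}-r_k\ge7r_k$. Consequently, for every $k\le l<j$,
$$\Delta_{v_l}\ge7r_l,\qquad \Delta_w\le\Delta_{v_l}+2r_l\le\tfrac97\Delta_{v_l}.$$
In particular, $2\rho+G<\Delta_w/3\le\frac37\Delta_{v_l}$. By Lemma A.2, when $v_l$ opened $v_{l+1}$,
$$\hat\mu_{v_l}-\mu(v_l)\ge\Delta_{v_l}-2\rho-G-3r_l>\tfrac47\Delta_{v_l}-3r_l\ge r_l.$$
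So all these openings were false.

Finally, $7r_k\le\Delta_{v_k}<16r_k$ and $\Delta_{v_k}>2\rho$. Hence $v_k\in A_{i,k}$ for some $i\in I$ with $k\in\{i+2,i+3\}$. The recursive definition gives $w\in F_{i,j}$. ∎

**Lemma A.5.** $T\,\mathbb EG\le\delta Q/6$.

*Proof.* Whether a node is $u_j$ is determined before its first estimate, as is its initial quota $q$. By Lemma 4.1, the conditional expectation of its total excess error is at most $r_j\sum_{l\ge0}q^{-2^{l+1}}\le2r_jq^{-2}$. The definition of the quota gives
$$\mathbb EG\le\frac\delta{128}\,\mathbb E\sum_{j:\ u_j\text{ exists}}r_j\min\Big\{1,\frac{\sigma m_{u_j}}{r_jT}\Big\}^2.\tag{2}$$

We bound the sum on each sample path. The depths with $r_j\le\rho+G$ contribute at most $2(\rho+G)$.

Now let $r_j>\rho+G$. Every node opened before $u_j$ at depth $j$ has gap at least $2\rho$. If its gap is below $16r_j$, it lies in some $A_{i,j}$. Otherwise Lemma A.4 places it in some $W_{i,j}$. Hence
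$$m_{u_j}\le1+\sum_{i\in I}|W_{i,j}|\le M:=2S+\sum_{i\in I}\sum_{k\ge3}|F_{i,i+k}|.$$
Lemma A.3 gives $\mathbb EM\le5S$. With $y=\sigma M/T$, these depths contribute at most
$$\sum_{r_j\le y}r_j+\sum_{r_j>y}\frac{y^2}{r_j}\le4y.$$

Substituting into (2),
$$\mathbb EG\le\frac\delta{64}\Big(\rho+\mathbb EG+\frac{10\sigma S}T\Big).$$
Since $\mathbb EG$ is finite and $L_i\ge1$, we obtain $T\,\mathbb EG\le\frac\delta{63}(\rho T+10\sigma S)\le\delta Q/6$. ∎

**Proof of Theorem 4.2.** Nodes with gap at most $6(\rho+G)$ contribute at most $6(\rho+G)T$ to the regret. By Lemma A.4, all other opened nodes lie in the sets $W_{i,j}$.

Write $j=i+k$, and apply Lemma A.1 to $W_{i,j}$ with $a=(r_i/\rho)^2\,2^{|k|}$. Then $\log(17a/\delta)\le(3+|k|)L_i$. Since the gaps are at most $3r_i$, the regret on $W_{i,j}$ is at most
$$24C_1\Big(\sigma\,2^k(3+|k|)L_i\,|W_{i,j}|+2\rho T\,\frac\rho{r_i}\,2^{-|k|}\Big).$$
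Sum over $i$ and $k$, using $|A_{i,j}|\le N_i$ and
$$\sum_{i\in I}\frac\rho{r_i}\le2,\qquad\sum_{k\in\mathbb Z}2^{-|k|}=3,\qquad\sum_{k\le3}2^k(3+|k|)=84.$$
This gives $R(T)\le(6+2016C_1)Q+Y$, where
$$Y=6GT+24C_1\sigma\sum_{i\in I}L_i\sum_{k\ge3}2^k(3+k)|F_{i,i+k}|\ \ge0.$$
Since $\sum_{k\ge3}2^k(3+k)\cdot2\cdot8^{3-k}\le136$, Lemmas A.3 and A.5 give
$$\mathbb EY\le(1+3264C_1)\,\delta Q.$$

Take $C=7+5280C_1$. Then $\mathbb ER(T)\le CQ$, and Markov's inequality for $Y$ gives $\Pr(R(T)>CQ)\le\delta$. The algorithm does not depend on $\rho$, so we may let $Q$ decrease to $\Phi_{T,\delta}(\mu)$. ∎

### A.3 Analysis of Corollary 4.3

Let $d>0$. For each integer $n\ge0$, at most one scale has $r_i/\rho\in[2^n,2^{n+1})$. Therefore
$$\sum_{r_i\ge\rho}N_i\log\frac{e\,r_i}{\delta\rho}\le C_z\rho^{-d}\log(e/\delta)\sum_{n\ge0}(n+2)2^{-nd}.$$
The series converges. Choose $\rho=(\sigma C_z\log(e/\delta)/T)^{1/(d+1)}$.

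For $d=0$, choose $\rho=\sigma/T$. The sum has at most $1+\log_2(T/\sigma)$ terms, each at most $C_z\log(eT/(\sigma\delta))$. ∎

## Appendix B: Analysis of the Lower Bounds

### B.1 The Hard Instances

Let $\mathrm{Rot}(\theta)$ be the $2\times2$ rotation through angle $\theta$. Let $V$ be a fixed unitary mapping $|\omega\rangle|0\rangle$ to $|\omega\rangle|y(\omega)\rangle$, where $y(0)=(1-\sigma)/2$ and $y(1)=(1+\sigma)/2$. A function $f:X\to[-1/25,1/25]$ defines the oracles
$$\mathcal O_x^f=V\big(\mathrm{Rot}(\pi/4+f(x)/\sigma)\otimes\mathrm{Id}\big).$$
The variance is at most $\sigma^2/4$. The mean is $g(f(x))$, where
$$g(t)=\tfrac12+\tfrac\sigma2\sin(2t/\sigma),\qquad \tfrac12\le g'(t)\le1\quad\text{for }|t|\le1/25.$$

Fix a $1$-Lipschitz $\mu$. Throughout this appendix, $\Delta_x$, $X_r$ and $N_i$ refer to $\mu$. The *base instance* is given by $f_0(x)=-\Delta_x/200$.

For each $r=r_i$, fix an $(r/8)$-packing of $X_r$ of size $N_i$. For each point $z$ of this packing, let $B$ be the open ball of radius $r/16$ around $z$, and set
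$$\phi_B(x)=\big(1-16\,\mathcal D(x,z)/r\big)_+,\qquad f_{B,h}=f_0+h\phi_B,\qquad h\in[r/50,r/25].$$
The family $\mathcal F(\mu)$ consists of the base instance and all these perturbations. Each defining function takes values in $[-1/25,1/25]$ and has Lipschitz constant at most $1/200+16/25<1$.

We use three properties.

**(P1)** Balls of the same scale are disjoint, and each arm lies in at most two balls overall. Indeed, $x\in B$ implies $15r/16<\Delta_x<33r/16$, which holds for at most two dyadic values of $r$.

**(P2)** In the base instance, arm $x$ has gap at least $\Delta_x/400$. For $x\in B$, this is at least $r/500$.

**(P3)** In instance $(B,h)$, an arm $x\notin B$ has gap at least $r/200+\Delta_x/400$, because $f_{B,h}(z)\ge r/100$. An arm $x\in B$ has gap at least $\frac12(\frac{16}{50}-\frac1{200})\mathcal D(x,z)\ge\mathcal D(x,z)/7$.

Let $T_B$ be the number of rounds played in $B$. The subscripts $0$ and $(B,h)$ indicate the instance.

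**Lemma B.1.** *For every learner, every ball $B$ of scale $r$ and every real $n\ge0$, there is $h\in[r/50,r/25]$ with*
$$\Pr\nolimits_{B,h}(T_B\le n)\ge\Pr\nolimits_0(T_B\le n)^2\exp\Big(-\frac{nr}{2\sigma}\Big).$$

*Proof.* Substitute $f_0+\zeta\phi_B$, with $\zeta\in\mathbb C$, into the formula for the oracle. Extend inverse queries using $\mathrm{Rot}(-\theta)$. Every query is then an entire operator-valued function of $\zeta$.

For complex $\theta$, the matrix $\mathrm{Rot}(\theta)$ is normal with eigenvalues $e^{\pm\mathrm i\theta}$. A query in $B$, whether forward, inverse or controlled, therefore has norm at most $e^{|\operatorname{Im}\zeta|/\sigma}$. Queries outside $B$ remain unitary.

Fix the seed. Purify the initial state, and refine the instruments so that each outcome has one Kraus operator. For a sequence $\tau$ of $T$ outcomes, let $\psi_\tau(\zeta)$ be the unnormalized vector obtained by applying its Kraus operators and queries in order. This vector is entire in $\zeta$, and $\tau$ determines $T_B$. Each instrument preserves the sum of squared norms over its outcomes, so induction on the rounds gives
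$$\sum_\tau e^{-2T_B(\tau)|\operatorname{Im}\zeta|/\sigma}\,\|\psi_\tau(\zeta)\|^2\le1.\tag{3}$$

Define
$$\Pi(\zeta)=\sum_{\tau:\ T_B(\tau)\le n}\langle\psi_\tau(\bar\zeta)\,|\,\psi_\tau(\zeta)\rangle.$$
Each term is entire. By (3) and Cauchy–Schwarz, the absolute values of the terms sum to at most $e^{2n|\operatorname{Im}\zeta|/\sigma}$. Vitali's theorem shows that $\Pi$ is entire, with
$$|\Pi(\zeta)|\le e^{2n|\operatorname{Im}\zeta|/\sigma}.$$
Both properties survive averaging over the seed, by Fubini's and Morera's theorems. After averaging, $\Pi(0)=\Pr_0(T_B\le n)$ and $\Pi(h)=\Pr_{B,h}(T_B\le n)$.

Put $H=r/50$ and $\kappa=3+2\sqrt2$, and consider
$$\zeta(w)=\frac{3H}2+\frac H4\Big(w+\frac1w\Big).$$
This map sends the unit circle onto $[H,2H]$ and sends $-\kappa$ to $0$. On $|w|=\kappa^2$, it satisfies $|\operatorname{Im}\zeta|\le\frac H4(\kappa^2-\kappa^{-2})=6\sqrt2H$. Hadamard's three-circles theorem for $\Pi\circ\zeta$, with radii $1,\kappa,\kappa^2$, gives
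$$\Pi(0)^2\le e^{12\sqrt2\,nH/\sigma}\max_{h\in[H,2H]}\Pi(h).$$
Since $12\sqrt2/50<1/2$, the claim follows. ∎

### B.2 Analysis of Theorem 5.1

**(a)** Fix a ball $B$ of scale $r\ge\rho$, and put $n=2\,\mathbb E_0T_B$. By (P2), $n\le1000b/r\le T/2$. Markov's inequality gives $\Pr_0(T_B\le n)\ge1/2$.

By (P3), the event $T_B\le n$ forces regret at least $rT/400$ in every instance $(B,h)$. Lemma B.1 therefore gives
$$b\ge\frac{rT}{1600}\exp\Big(-\frac{r\,\mathbb E_0T_B}\sigma\Big).$$
Rearranging,
$$r\,\mathbb E_0T_B\ge\sigma\log\frac{3r}\rho\ge\sigma\log\frac{er}\rho.$$
Sum over all balls of scale at least $\rho$. By (P1) and (P2),
$$2\,\mathbb E_0R(T)\ge\frac\sigma{500}\sum_{r_i\ge\rho}N_i\log\frac{e\,r_i}\rho.$$
This is the first claim. Since $\mathbb E_0R(T)\le b$, it implies $\Phi_T(\mu)\le\rho T+1000b=5800b$.

**(b)** Put $r=r_i$. We may assume $N_i\ge1$ and $b<rT/2000$. Let $n=1000b/(rN_i)\le T/2$.

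In the base instance, with probability at least $1/2$, the $N_i$ balls of scale $r$ receive at most $500b/r$ plays in total. On that event, at least half of them have $T_B\le n$. Some ball therefore satisfies $\Pr_0(T_B\le n)\ge1/4$.

In the perturbations at this ball, $T_B\le n$ forces regret at least $rT/400>b$. Lemma B.1 gives
$$\delta\ge\frac1{16}\exp\Big(-\frac{500b}{\sigma N_i}\Big).$$
Thus $b\ge\sigma N_i\log(1/(16\delta))/500$. ∎

### B.3 Analysis of Corollary 5.3

All constants in this subsection may depend on $p$ and $d$. We first choose $\mu$ and check that all of $\mathcal F(\mu)$ satisfies (1). We use the fact that a cube of side $s$ has no $(u/8)$-packing larger than $(1+8s/u)^p$.

**The case $d<p$.** Put $\beta=p/(p-d)$ and $\mu(x)=-\|x\|_\infty^\beta/\beta$, which is $1$-Lipschitz. For $r\le1/(2\beta)$, the set $X_r$ has volume $(2^{p-d}-1)(\beta r)^{p-d}$. A maximal $(r/8)$-packing covers it by cubes of side $r/4$, so $N(r)\ge c'r^{-d}$.

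By (P2) and (P3), in any member of $\mathcal F(\mu)$, the arms with gap less than $2u$ lie in
$$\{x:\Delta_x<800u\}\ \cup\ \{x:\mathcal D(x,z)<14u\}.$$
The second set is omitted for the base instance. For $u\le1$, every $(u/8)$-packing of this union has size at most
$$\Big(1+8(800\beta u)^{1/\beta}/u\Big)^p+225^p\le C_*u^{-d},$$
because $1-1/\beta=d/p$. Thus (1) holds throughout the family.

**The case $d=p$.** Every instance satisfies (1) with constant $9^p$. Given $r\le1/2$, take $\mu(x)=-\min\{\|x\|_\infty,r\}$. Then $X_r$ has volume at least $1/2$, so again $N(r)\ge c'r^{-d}$.

**Rates for $d>0$.** Considering $\rho>r_i$ and $\rho\le r_i$ separately shows that
$$\Phi_T(\mu)\ge\min\{r_iT,\sigma N_i\}\qquad\text{for every }i.$$
Let $L=1$ for part (a), and $L=\log(1/(16\delta))\ge\frac15\log(1/\delta)$ for part (b). Choose a dyadic $r$ within a factor of two of $(\sigma L/T)^{1/(d+1)}$. If $C_*$ is large enough, this $r$ lies in the range required above. Then
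$$\min\{rT,\ \sigma L\,N(r)\}\ge c''(\sigma L)^{\frac1{d+1}}T^{\frac d{d+1}}.$$
The two parts of Theorem 5.1 give the two claims.

**Rate for $d=0$.** Here $\mu(x)=-\|x\|_\infty$, so $N_i\ge1$ for every $i$. If $\rho\ge\sqrt{\sigma/T}$, then
$$\rho T\ge\sigma\sqrt{T/\sigma}\ge c'\sigma\log^2(T/\sigma).$$
Otherwise,
$$\sum_{r_i\ge\rho}N_i\log\frac{e\,r_i}\rho\ge c'\log^2(1/\rho)\ge\frac{c'}4\log^2(T/\sigma).$$
Hence $\Phi_T(\mu)=\Omega(\sigma\log^2(T/\sigma))$, and Theorem 5.1(a) completes the proof. ∎
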